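\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb, enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\EE{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}
\allowdisplaybreaks

\title{The critical radius for minimaxity of debiased estimators\\
in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In finite dimensions, an estimator of a normal mean that equals the observation $X$
whenever $\|X\|^2\geq a$ cannot improve on $X$ under quadratic loss.
We determine how far this extends to a Gaussian observation in an infinite-dimensional
Hilbert space, with known injective covariance and squared norm loss.
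We give an explicit constant $a_*\in[0,\infty]$, depending on the covariance eigenvalues
$\lambda_n$, such that an estimator of this kind can dominate $X$ if $a>a_*$ and cannot
if $a<a_*$. For $\lambda_n=\exp(-\rho^n)$ with $\rho>1$, domination is possible if and only if
$\rho<\sqrt{2}$. When the eigenvalues decay at most polynomially, as for Brownian motion,
we also give for every $a>0$ an explicit coordinatewise shrinkage estimator of this kind
whose risk is strictly smaller than that of $X$ at every mean.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $X=(X_1,X_2,\dots)$ have independent coordinates $X_i\sim N(\theta_i,\lambda_i)$,
where the variances are known and satisfy
\begin{equation}\label{model}
\lambda_1\geq\lambda_2\geq\dots>0,\qquad \tau_n=\sum_{i\geq n}\lambda_i<\infty .
\end{equation}
The unknown mean $\theta$ ranges over $\ell^2$, and $P_\theta$ denotes the law of $X$.
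An estimator is a Borel map $\hat\theta:\ell^2\to\ell^2$, and its risk is
\begin{equation*}
R(\theta,\hat\theta)=\EE_\theta\bigl[\|\hat\theta(X)-\theta\|^2\bigr].
\end{equation*}
Every Gaussian observation with known injective covariance in an infinite-dimensional
separable Hilbert space has this form in a suitable basis. For example, a function in
$L^2[0,1]$ observed with additive Brownian motion corresponds to
$\lambda_i=\{\pi(i-1/2)\}^{-2}$.

The estimator $X$ has constant risk $\tau_1$. It is minimax, because the problem for the first
$n$ coordinates already has minimax risk $\lambda_1+\dots+\lambda_n$.
Hence $\hat\theta$ is minimax if and only if $R(\theta,\hat\theta)\leq\tau_1$ for all $\theta$.
Following \cite{Stein-1956} and \cite{James-Stein-1961}, improvements on $X$ for Gaussian
processes were constructed by \cite{Berger-Wolpert-1983}, through the Karhunen--Lo\`eve
expansion, and by \cite{Privault-Reveillac-2008}, through superharmonic functionals.

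One may wish to stop shrinking when the data are far from the target.
For $X\sim N_p(\theta,I_p)$, \cite{Maruyama-Takemura-2023} studied the estimators
$\{1-\phi(\|X\|^2)/\|X\|^2\}X$ with the following two properties.
\begin{enumerate}[label=\textbf{DS.\arabic*}, leftmargin=*]
\item\label{ds.1} $\phi$ has a bounded weak derivative.
\item\label{ds.2} $0<\phi(w)\leq w$ for $0<w<a$, and $\phi(w)=0$ for $w\geq a$.
\end{enumerate}
They proved that these estimators are not minimax, under either of two conditions on the
behavior of $\phi$ near $a$. More generally, let us call an estimator \emph{$a$-debiased} if
\begin{equation*}
\hat\theta(x)=x\quad\text{whenever }\|x\|^2\geq a .
\end{equation*}
In finite dimensions, a classical generalized Bayes argument shows that no $a$-debiased
estimator dominates $X$, whatever the dimension and the covariance
(Remark \ref{rem:finite}).

In this paper we show that this conclusion can fail in the model \eqref{model}, and we find
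the point at which it does. Let
\begin{equation}\label{eq:astar}
I_n=\frac{1+\log(\tau_{n+2}/\tau_{n+3})}{\sqrt{\tau_{n+1}\tau_{n+2}}},\qquad
a_n=n\bigl(\lambda_1\cdots\lambda_n I_n^2\bigr)^{1/n},\qquad
a_*=\limsup_{n\to\infty}a_n .
\end{equation}
If $a<a_*$, every minimax $a$-debiased estimator is almost surely equal to $X$.
If $a>a_*$, some $a$-debiased estimator dominates $X$. We do not decide the case $a=a_*$.
The critical squared radius $a_*$ can take any value in $[0,\infty]$.
It is zero for polynomial and exponential decay of the eigenvalues, and even for
$\lambda_n=\exp(-\rho^n)$ with $1<\rho<\sqrt2$, but it is infinite when $\rho\geq\sqrt2$.
We are not aware of an earlier example of an $a$-debiased estimator dominating $X$ in this model.

The lower bound uses the method of \cite{Blyth-1951}, with a version of the logarithmic cutoff
known from admissibility proofs in two dimensions \citep{Brown-Hwang-1982}.
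The construction is guided by the link between inadmissibility and transience due to
\cite{Brown-1971}, and by the use of flows of finite energy to prove transience
\citep{Lyons-1983}. No theorem from these papers is needed. Informally, the correction
$\hat\theta(x)-x$ must carry the excess risk away to infinity, and a ball in $\ell^2$
leaves room to do so by moving it into more and more coordinates.

The paper proceeds as follows. Section \ref{sec:two} gives two general inequalities,
one for each direction. In Section \ref{sec:explicit}, under an integral condition which covers
polynomial decay, we give a minimax estimator whose coordinatewise shrinkage factors all satisfy
\ref{ds.1} and \ref{ds.2}. In Section \ref{sec:main} we use the two inequalities to prove that
$a_*$ is the critical value (Theorem \ref{thm:main}).

\section{Two inequalities for the correction term}
\label{sec:two}
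Write $\hat\theta(x)=x+g(x)$. When $\EE_\theta\|g(X)\|^2<\infty$, the risk difference is
\begin{equation}\label{eq:diff}
R(\theta,\hat\theta)-\tau_1=\EE_\theta\|g(X)\|^2+2\EE_\theta\langle g(X),X-\theta\rangle .
\end{equation}
Our first result limits the size of a minimax correction with bounded support.

\begin{thm}\label{thm:lower}
Assume that $X+g(X)$ is minimax and that $g$ vanishes outside a ball of radius $\sqrt a$,
with arbitrary center. Then, for every $n\geq1$,
\begin{equation*}
\EE_0\Bigl[\|g(X)\|^2\exp\Bigl\{\frac12\sum_{i=1}^n\Bigl(\frac{X_i^2}{\lambda_i}-1\Bigr)\Bigr\}\Bigr]
\leq144\Bigl(\frac{a}{a_n}\Bigr)^{n/2}.
\end{equation*}
\end{thm}

\begin{proof}
The function $g$ vanishes outside a cylinder $B=\{x:(x_1,\dots,x_n)\in B_n\}$, where
$B_n\subset\mathbb R^n$ is a ball of radius $\sqrt a$. Since $\Gamma(s+1)\geq(s/e)^s$, we have
\begin{equation}\label{eq:V}
V=\int_{B_n}\prod_{i=1}^n\frac{\rd x_i}{\sqrt{2\pi\lambda_i}}
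=\frac{(a/2)^{n/2}}{\Gamma(n/2+1)\sqrt{\lambda_1\cdots\lambda_n}}
\leq I_n\Bigl(\frac{ea}{a_n}\Bigr)^{n/2}.
\end{equation}
Let $\nu$ be the finite measure in Lemma \ref{lem:prior} below, and let $m$ be its marginal density.
Take the product prior $\Pi$ under which $(\theta_1,\dots,\theta_n)$ has the constant density
$\prod_{i\leq n}(2\pi\lambda_i)^{-1/2}$, the pair $(\theta_{n+1},\theta_{n+2})$ has the measure $\nu$,
and $\theta_i=0$ for $i>n+2$. Under the marginal measure $Q=\int P_\theta\,\Pi(\rd\theta)$,
the first $n$ coordinates have the same constant density, the next two have the density $m$,
and the others are $N(0,\lambda_i)$. By Part \ref{prior.1} of the lemma,
\begin{equation}\label{eq:LR}
\frac{\rd Q}{\rd P_0}(x)\geq\exp\Bigl(\frac12\sum_{i=1}^n\frac{x_i^2}{\lambda_i}\Bigr).
\end{equation}
The posterior mean $d(x)$ of $\theta-x$ has the coordinates
\begin{equation*}
d_i(x)=\begin{cases}
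0 & i\leq n,\\
\lambda_i\,\partial_i\log m(x_{n+1},x_{n+2}) & i=n+1,\ n+2,\\
-x_i & i>n+2 .
\end{cases}
\end{equation*}
Hence Part \ref{prior.2} of the lemma gives $\int_B\|d\|^2\rd Q=VK(m)\leq36V/I_n$.

Minimaxity implies $\EE_\theta\|g\|^2<\infty$, and then \eqref{eq:diff} gives
\begin{equation}\label{eq:mini}
\EE_\theta\|g(X)\|^2\leq2\EE_\theta\langle g(X),\theta-X\rangle .
\end{equation}
By the Cauchy--Schwarz inequality,
$\EE_\theta\|g\|^2\leq4\EE_\theta[\|X-\theta\|^2 1_B(X)]$.
The $\Pi$-integral of the right-hand side is $4V\nu(\mathbb R^2)\tau_1<\infty$.
We may therefore integrate \eqref{eq:mini} and apply Fubini's theorem, to obtain
$\int\|g\|^2\rd Q\leq2\int_B\langle g,d\rangle\,\rd Q$.
A second use of the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:blyth}
\int\|g\|^2\,\rd Q\leq4\int_B\|d\|^2\,\rd Q\leq\frac{144V}{I_n}.
\end{equation}
The theorem follows from \eqref{eq:V}, \eqref{eq:LR} and \eqref{eq:blyth}.
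\end{proof}

The next lemma supplies the prior used above.

\begin{lemma}\label{lem:prior}
For each $n\geq1$ there is a finite prior measure $\nu$ for $(\theta_{n+1},\theta_{n+2})$
such that the marginal density $m$ of $(X_{n+1},X_{n+2})$ has the following properties.
\begin{enumerate}
\item\label{prior.1} $m$ is everywhere at least the density of $(X_{n+1},X_{n+2})$ under $P_0$.
\item\label{prior.2} $\displaystyle K(m)=\sum_{i=n+1}^{n+2}\lambda_i^2\int\frac{(\partial_im)^2}{m}
+\tau_{n+3}\int m\leq\frac{36}{I_n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\alpha=\lambda_{n+1}$, $\beta=\lambda_{n+2}$ and $\gamma=\tau_{n+3}$, so that
$\tau_{n+2}/\tau_{n+3}=1+\beta/\gamma$.

Suppose first that $\log(1+\beta/\gamma)\leq2$. Put $t=1/\tau_{n+2}$ and
$\nu=\sqrt{1+t\alpha}\,N(0,t\alpha^2)\otimes\delta_0$. Then
\begin{equation*}
m=\frac1{2\pi\sqrt{\alpha\beta}}
\exp\Bigl(-\frac{x_{n+1}^2}{2\alpha(1+t\alpha)}-\frac{x_{n+2}^2}{2\beta}\Bigr),
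\end{equation*}
which satisfies Part \ref{prior.1}. Since $1+t\alpha=\tau_{n+1}/\tau_{n+2}$,
\begin{equation*}
K(m)=\sqrt{1+t\alpha}\Bigl(\frac{\alpha}{1+t\alpha}+\beta+\gamma\Bigr)
\leq2\sqrt{\tau_{n+1}\tau_{n+2}}\leq\frac6{I_n}.
\end{equation*}

Suppose next that $\log(1+\beta/\gamma)>2$. Then $L=\log(\beta/\gamma)$ satisfies $L>1$ and
$1+\log(1+\beta/\gamma)\leq3L$. With $\xi=(x_{n+1}/\alpha,x_{n+2}/\beta)$, put
\begin{equation*}
u(\xi)=\frac1L\int_{1/\beta}^{1/\gamma}e^{-\|\xi\|^2/(4t)}\frac{\rd t}t,\qquad
m=\frac{u(\xi)^2}{2\pi\sqrt{\alpha\beta}} .
\end{equation*}
The function $u^2$ is a probability mixture of the functions $e^{-\|\xi\|^2/(2h)}$ with
$h=2st/(s+t)\in[1/\beta,1/\gamma]$. In the variables $(x_{n+1},x_{n+2})$, each of these is
a centered Gaussian function with value one at the origin and with variances
$h\alpha^2\geq\alpha$ and $h\beta^2\geq\beta$. Hence $m$ is the marginal density of a finite
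measure, namely a mixture of normal priors, and Part \ref{prior.1} holds.
Integrating first over $\xi\in\mathbb R^2$, we find
\begin{equation*}
\int\|\nabla u\|^2\rd\xi=\frac{4\pi}{L^2}\iint\frac{\rd s\,\rd t}{(s+t)^2}\leq\frac{4\pi}L,\qquad
\int u^2\rd\xi=\frac{4\pi}{L^2}\iint\frac{\rd s\,\rd t}{s+t}\leq\frac{8\pi}{\gamma L^2}.
\end{equation*}
Here the double integrals are over $[1/\beta,1/\gamma]^2$, and the last step uses
$s+t\geq2\sqrt{st}$. Therefore
\begin{equation*}
K(m)=\frac{\sqrt{\alpha\beta}}{2\pi}\int\bigl(4\|\nabla u\|^2+\gamma u^2\bigr)\rd\xi
\leq\frac{12\sqrt{\alpha\beta}}L\leq\frac{36}{I_n}. \qedhere
\end{equation*}
\end{proof}

\begin{remark}\label{rem:finite}
For $X\sim N_p(\theta,\Sigma)$ with $p<\infty$ and $\Sigma$ nonsingular, we can take the flat prior
on all the coordinates. Then $d=0$, and the first inequality in \eqref{eq:blyth} gives $g=0$
almost everywhere. Thus the non-minimaxity theorem of \cite{Maruyama-Takemura-2023} needs
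neither spherical symmetry nor regularity. There is no flat prior on all of $\ell^2$, and
$K(m)$ is the price of the coordinates that are left over.
\end{remark}

We now turn to a way of producing minimax corrections. Fix $0<\epsilon<1/2$ and let
\begin{equation*}
T=\Bigl\{z\in\mathbb R^{\mathbb N}:\ \sum_{i=1}^kz_i^2\leq(1+\epsilon)k\ \text{ for all }k\geq1\Bigr\}.
\end{equation*}
A sequence $(Z_i)$ of independent standard normal variables lies in $T$ with positive probability.
Indeed, by the strong law of large numbers, for some $k_0$ the event that
$\sum_{k_0<i\leq k}Z_i^2\leq(1+\epsilon)k-1$ for all $k>k_0$ has positive probability,
and it is independent of the event $\sum_{i\leq k_0}Z_i^2\leq1$.
Also, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_ib_iz_i^2\leq(1+\epsilon)\sum_ib_i
\quad\text{for }z\in T\text{ and summable }b_1\geq b_2\geq\dots\geq0 .
\end{equation}

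By a \emph{path} we mean a sequence $\sigma(t)=(\sigma_i(t))_{i\geq1}$ of positive, continuous,
piecewise $C^1$ functions on a closed interval, such that on each bounded subinterval
$\sigma_i\equiv\sqrt{\lambda_i}$ for all but finitely many $i$. For $x\in\ell^2$, put
$z_i(t)=x_i/\sigma_i(t)$ and
\begin{equation*}
J(t)=\prod_i\frac{\sqrt{\lambda_i}}{\sigma_i(t)},\qquad
f_t(x)=J(t)\,1_T(z(t)),\qquad
v_t(x)=\Bigl(\frac{\sigma_i'(t)z_i(t)}{\lambda_i}\Bigr)_{i\geq1}.
\end{equation*}
We say that the path has \emph{cost at most} $\kappa$ if, for some positive measurable weight $q$,
\begin{equation}\label{eq:cost}
\int q(t)\,\rd t\leq\kappa\quad\text{and}\quad
\sup_x\int\frac{f_t(x)\|v_t(x)\|^2}{q(t)}\,\rd t\leq\kappa .
\end{equation}
If the two quantities in \eqref{eq:cost} are at most $\kappa_1$ and $\kappa_2$, then rescaling
$q$ shows that the cost is at most $\sqrt{\kappa_1\kappa_2}$. Bounds on the cost are preserved when
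a path is reversed, and they add when finitely or countably many paths are joined end to end.

\begin{thm}\label{thm:path}
Assume that a path on $[0,\infty)$ has the following properties.
\begin{enumerate}[label=\textbf{\upshape A.\arabic*}, leftmargin=*]
\item\label{a.1} $J(t)\to0$ as $t\to\infty$.
\item\label{a.2} The inequalities \eqref{eq:cost} hold for some $q$ and some $\kappa<\infty$.
\end{enumerate}
Let
\begin{equation}\label{eq:g}
g(x)=-\int_0^\infty c(t)f_t(x)v_t(x)\,\rd t,\qquad c(t)=\kappa^{-3}\int_0^tq(s)\,\rd s .
\end{equation}
Then $g$ is bounded and, for every $\theta\in\ell^2$,
\begin{equation*}
R(\theta,X+g)-\tau_1\leq-\kappa^{-3}\int_0^\infty q(t)\,\EE_\theta[f_t(X)]\,\rd t\leq0 .
\end{equation*}
The last inequality is strict if $\sum_i\theta_i^2/\lambda_i<\infty$.
\end{thm}

\begin{proof}
Since $c\leq\kappa^{-2}$, the Cauchy--Schwarz inequality and \ref{a.2} give
\begin{equation}\label{eq:gsq}
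\|g(x)\|^2\leq\Bigl(\int_0^\infty c(t)f_t(x)\|v_t(x)\|\,\rd t\Bigr)^2
\leq\kappa^{-3}\int_0^\infty q(t)f_t(x)\,\rd t .
\end{equation}
The right-hand side is at most $\kappa^{-2}\sup_tJ(t)$, which is finite by \ref{a.1}.
So \eqref{eq:g} converges absolutely in $\ell^2$ and defines a bounded Borel function.

Let $F(t)=\EE_\theta[f_t(X)]$. On a bounded interval of $t$, choose $k$ such that
$\sigma_i\equiv\sqrt{\lambda_i}$ for $i>k$, and let $p_\theta$ be the density of $(X_1,\dots,X_k)$.
The substitution $x_i=\sigma_i(t)z_i$ for $i\leq k$ gives
\begin{equation*}
F(t)=\sqrt{\lambda_1\cdots\lambda_k}\ \EE_\theta\int_{\mathbb R^k}
1_T\Bigl(z_1,\dots,z_k,\frac{X_{k+1}}{\sqrt{\lambda_{k+1}}},\dots\Bigr)\,
p_\theta\bigl(\sigma_1(t)z_1,\dots,\sigma_k(t)z_k\bigr)\,\rd z .
\end{equation*}
The indicator does not depend on $t$ and confines $z$ to a bounded set.
Hence $F$ is continuous and piecewise $C^1$, and we may differentiate under the integral sign.
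As $\partial_ip_\theta(x)=-(x_i-\theta_i)p_\theta(x)/\lambda_i$, the result is
\begin{equation*}
F'(t)=-\EE_\theta\bigl[f_t(X)\langle v_t(X),X-\theta\rangle\bigr].
\end{equation*}
Fubini's theorem applies by \eqref{eq:gsq}. Since $c(0)=0$, $c$ is bounded and
$0\leq F(t)\leq J(t)\to0$, integration by parts yields
\begin{equation*}
\EE_\theta\langle g(X),X-\theta\rangle=\int_0^\infty c(t)F'(t)\,\rd t
=-\kappa^{-3}\int_0^\infty q(t)F(t)\,\rd t .
\end{equation*}
Together with \eqref{eq:diff} and \eqref{eq:gsq}, this proves the risk bound.

If $\sum_i\theta_i^2/\lambda_i<\infty$, then $P_\theta$ is equivalent to $P_0$ by the
Cameron--Martin theorem. Only finitely many $\sigma_i(t)$ differ from $\sqrt{\lambda_i}$, so the
law of $(X_i/\sigma_i(t))_i$ is equivalent to that of $(Z_i)$. Hence $F(t)>0$ for all $t$.
\end{proof}

\section{Explicit debiased shrinkage estimators}
\label{sec:explicit}
Before treating general eigenvalues, we show that slow decay allows a minimax estimator of the form
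\begin{equation}\label{eq:form}
\hat\theta_i(X)=\Bigl(1-\frac{\phi_i(\|X\|^2)}{\|X\|^2}\Bigr)X_i,\qquad i\geq1,
\end{equation}
with every $\phi_i$ satisfying \ref{ds.1} and \ref{ds.2}. In this section we assume
\begin{equation}\label{eq:osgood}
\int_0^1\frac{\rd u}{H(u)}<\infty,\qquad\text{where }H(u)=\sum_i\min(\lambda_i,u).
\end{equation}
If $\lambda_i\geq ci^{-k}$ for some $c,k>0$, then $H(u)$ is at least a multiple of $u^{1-1/k}$
for small $u$, and \eqref{eq:osgood} holds. The function $H$ is concave and nondecreasing with $H(0)=0$.
Hence $0\leq uH'(u)\leq H(u)$. Also $H(u)\geq8u$ for $u\leq\lambda_8$.

Fix $a>0$. Define $w_0\in(0,a)$ and $\eta(w)$ for $w_0\leq w\leq a$ by
\begin{equation*}
\int_0^{\eta(w)}\frac{\rd u}{H(u)}=\frac1{32}\log\frac aw,\qquad\eta(w_0)=\lambda_8 .
\end{equation*}
Put $\eta(w)=\lambda_8$ for $w<w_0$ and $\eta(w)=0$ for $w>a$. With $h(w)=H(\eta(w))$, we have
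\begin{equation}\label{eq:eta}
\eta\leq h/8,\qquad0\leq-w\eta'\leq h/32 .
\end{equation}
Our shrinkage factors are
\begin{equation}\label{eq:phi}
\phi_i(w)=\alpha(w)\min\Bigl(1,\frac{\eta(w)}{\lambda_i}\Bigr),\qquad
\alpha(w)=\min\{w,h(w)\}.
\end{equation}
Coordinates with $\lambda_i\geq\eta(w)$ are shrunk in inverse proportion to their variances, as in
\cite{Berger-1976}. What matters here is that the number of such coordinates tends to
infinity as $w\nearrow a$.

\begin{thm}\label{thm:explicit}
Assume \eqref{eq:osgood} and let $a>0$. Then each $\phi_i$ in \eqref{eq:phi} satisfies \ref{ds.1}
and \ref{ds.2}. With $W=\|X\|^2$, the estimator \eqref{eq:form} satisfies
\begin{equation*}
R(\theta,\hat\theta)\leq\tau_1-\EE_\theta\Bigl[\frac{\alpha(W)h(W)}{4W}\Bigr]<\tau_1
\quad\text{for every }\theta\in\ell^2 .
\end{equation*}
\end{thm}

\begin{proof}
Condition \ref{ds.2} is clear. Put $k_i=\lambda_i\phi_i=\alpha\min(\lambda_i,\eta)$, so that
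$\sum_ik_i=\alpha h$. Each $k_i$ is continuous, and it is locally Lipschitz away from $w=a$.
Since $\eta|h'|\leq h|\eta'|$, considering the cases $\alpha=w$ and $\alpha=h$ separately gives
\begin{equation}\label{eq:kprime}
-\frac{\alpha h}{16w}\leq-2\alpha|\eta'|\leq k_i'\leq\lambda_8
\end{equation}
almost everywhere. As $\alpha h/w\leq\tau_1$, this proves \ref{ds.1}.

The ratio $\phi_i(w)/w$ is constant near $w=0$, so $g_i(x)=-\phi_i(\|x\|^2)x_i/\|x\|^2$ is
Lipschitz in $x_i$. The identity
$\EE_\theta[g_i(X)(X_i-\theta_i)]=\lambda_i\EE_\theta[\partial_ig_i(X)]$ of \cite{Stein-1981}
turns \eqref{eq:diff} into $R(\theta,\hat\theta)-\tau_1=\EE_\theta[r(X)]$, where, with $w=\|x\|^2$,
\begin{equation*}
r(x)=\frac1w\Bigl\{\sum_i\frac{x_i^2}w\bigl(\phi_i^2+4k_i-4wk_i'\bigr)-2\sum_ik_i\Bigr\}.
\end{equation*}
Summation and expectation may be interchanged by \eqref{eq:kprime} and $k_i\leq\lambda_iw$.
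By \eqref{eq:eta}, \eqref{eq:phi} and \eqref{eq:kprime},
\begin{equation*}
\phi_i^2\leq\alpha h,\qquad4k_i\leq\frac{\alpha h}2,\qquad-4wk_i'\leq\frac{\alpha h}4 .
\end{equation*}
Since $\sum_ix_i^2/w=1$, we obtain $r(x)\leq-\alpha h/(4w)$. This bound is negative for $0<w<a$.
All the $\lambda_i$ are positive, so $P_\theta$ has full support in $\ell^2$ and $P_\theta(0<W<a)>0$.
\end{proof}

For Brownian motion we have $H(u)\asymp u^{1/2}$ as $u\to0$. Thus, for fixed $i$ and $w\nearrow a$,
\begin{equation*}
\eta(w)\asymp(a-w)^2,\qquad\phi_i(w)\asymp(a-w)^3,\qquad-\phi_i'(w)\asymp(a-w)^2 .
\end{equation*}
Every $\phi_i$ therefore also satisfies the boundary condition called Case 2 by
\cite{Maruyama-Takemura-2023}: $\phi_i'\to0$, and $(a-w)\phi_i'/\phi_i$ stays between two negative
constants. By their theorem, each $\phi_i$ used alone gives a non-minimax estimator in
finite dimensions. Used together in \eqref{eq:form}, they improve on $X$ at every $\theta$.

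\section{Main result}
\label{sec:main}
We return to arbitrary eigenvalues satisfying \eqref{model}. Fix $0<a<\infty$, and recall
$a_n$ and $a_*$ from \eqref{eq:astar}. We consider two cases.

\medskip\noindent\textbf{Case 1: $a<a_*$.}
Let $X+g(X)$ be minimax, with $g$ vanishing outside some ball of radius $\sqrt a$.
Choose $b\in(a,a_*)$. For the infinitely many $n$ with $a_n\geq b$, Theorem \ref{thm:lower} gives
\begin{equation*}
\EE_0\Bigl[\|g(X)\|^2\Bigl(\frac ba\Bigr)^{n/2}
\exp\Bigl\{\frac12\sum_{i=1}^n\Bigl(\frac{X_i^2}{\lambda_i}-1\Bigr)\Bigr\}\Bigr]\leq144 .
\end{equation*}
By the strong law of large numbers, the factor multiplying $\|g(X)\|^2$ tends to infinity almost
surely. Fatou's lemma shows that $g=0$ almost surely under $P_0$.
For any $\theta\in\ell^2$, the correction $x\mapsto g(x+\theta)$ satisfies the same assumptions.
Hence $g=0$ almost surely under every $P_\theta$.

\medskip\noindent\textbf{Case 2: $a>a_*$.}
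Choose $b\in(a_*,a)$ and $\epsilon\in(0,1/2)$ with $(1+\epsilon)(1+3\epsilon)b<a$.
Below, $C$ denotes positive constants depending only on $b$ and $\epsilon$.
A nonincreasing summable sequence satisfies $n\lambda_n\to0$, so there is $n_0\geq1/\epsilon$ with
\begin{equation}\label{eq:n0}
(n+1)\lambda_{n+1}\leq\epsilon b\quad\text{and}\quad\tau_{n+1}\leq\epsilon b
\qquad\text{for all }n\geq n_0 .
\end{equation}
For integers $M>n\geq1$ and for $t\geq0$, define $\sigma^{n,M}(t)$ by
\begin{equation*}
\{\sigma_i^{n,M}(t)\}^2=\begin{cases}
b/n & i\leq n,\\
\lambda_i(1+t\lambda_i) & n<i\leq M,\\
\lambda_i & i>M .
\end{cases}
\end{equation*}
The point $\sigma^{n,M}(0)$ does not depend on $M$. The value of $J$ there is
\begin{equation}\label{eq:Jn}
J_n=\prod_{i=1}^n\Bigl(\frac{n\lambda_i}b\Bigr)^{1/2},\qquad\text{so that}\quad
J_nI_n=\Bigl(\frac{a_n}b\Bigr)^{n/2}.
\end{equation}
For each $n\geq n_0$, choose $M=M_n$ with $\tau_{M+1}\leq\tau_{n+4}/2$, and put
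\begin{equation*}
t_n=\frac{\epsilon b}{(n+1)\lambda_{n+1}\tau_{n+1}} .
\end{equation*}
Stage $n$ of our path consists of the three pieces
\begin{equation}\label{eq:stage}
\sigma^{n,M}(0)\ \longrightarrow\ \sigma^{n,M}(t_n)\ \longrightarrow\
\sigma^{n+1,M}(t_n)\ \longrightarrow\ \sigma^{n+1,M}(0).
\end{equation}
The first follows $\sigma^{n,M}(t)$, the second is the straight segment traversed in unit time,
and the third follows $\sigma^{n+1,M}(t)$ backwards.
Joining the stages $n_0,n_0+1,\dots$ gives a path on $[0,\infty)$.

We first check that $f_t(x)=0$ whenever $\|x\|^2\geq a$. By \eqref{eq:n0},
\begin{equation}\label{eq:small}
\lambda_{n+1}+t_n\lambda_{n+1}^2\leq\frac{2\epsilon b}{n+1}\leq\frac b{n+1}.
\end{equation}
Throughout stage $n$ we therefore have $\sigma_i^2\leq b_i$, where $b_i=b/n$ for $i\leq n+1$ and
$b_i=\lambda_i+t_n\lambda_i^2$ for $i>n+1$. This sequence is nonincreasing, and
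\begin{equation*}
\sum_ib_i\leq b(1+1/n)+\tau_{n+1}+t_n\lambda_{n+1}\tau_{n+1}\leq(1+3\epsilon)b .
\end{equation*}
If $f_t(x)>0$, then \eqref{eq:abel} gives
\begin{equation}\label{eq:support}
\|x\|^2=\sum_i\sigma_i^2z_i^2\leq(1+\epsilon)(1+3\epsilon)b<a .
\end{equation}

Next we check \ref{a.1}. On the first and third pieces of \eqref{eq:stage}, $J$ is at most $J_n$ and
$J_{n+1}$, respectively. On the second piece, $\sigma_i^2\geq b/(n+1)$ for $i\leq n$ and
$\sigma_i^2\geq\lambda_i$ for $i>n$, so that $J\leq\sqrt e\,J_n$.
Since $I_n\geq1/\tau_1$ and $b>a_*$, \eqref{eq:Jn} shows that $J_n\to0$.

Finally, by Lemma \ref{lem:cost} below and \eqref{eq:Jn}, the whole path has cost at most
\begin{equation*}
C\sum_{n\geq n_0}n\,(J_nI_n)^{1/2}=C\sum_{n\geq n_0}n\Bigl(\frac{a_n}b\Bigr)^{n/4}<\infty .
\end{equation*}
So \ref{a.2} holds and Theorem \ref{thm:path} applies. By \eqref{eq:support}, the resulting
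estimator is $a$-debiased. It remains to prove the bounds on the cost.

\begin{lemma}\label{lem:cost}
With the notation of Case 2, the following hold for $n\geq n_0$.
\begin{enumerate}
\item\label{cost.1} If $\tau_{M+1}\leq\tau_{n+3}/2$, the path $\sigma^{n,M}(t)$ on any interval
$[0,t^*]$ has cost at most $C(nJ_nI_n)^{1/2}$. This applies to the first piece of \eqref{eq:stage}
and, with $n+1$ in place of $n$, to the third.
\item\label{cost.2} The second piece of \eqref{eq:stage} has cost at most $Cn(J_nI_n)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
[Part \ref{cost.1}]
Let $P(t)=\prod_{i=n+3}^M(1+t\lambda_i)$, and take the weight
\begin{equation*}
q(t)=J(t)P(t)^{1/4}=J_nG(t)^{-1/4},\qquad
G(t)=(1+t\lambda_{n+1})^2(1+t\lambda_{n+2})^2P(t).
\end{equation*}
Let $\mu_j$ be the sum of the $j$th and all later terms of the nonincreasing list
\begin{equation*}
\lambda_{n+1},\ \lambda_{n+1},\ \lambda_{n+2},\ \lambda_{n+2},\ \lambda_{n+3},\ \lambda_{n+4},\ \dots,\ \lambda_M .
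\end{equation*}
The assumption on $M$ gives $\mu_1,\mu_2\geq\tau_{n+1}/2$, $\ \mu_3,\mu_4\geq\tau_{n+2}/2$ and
$\mu_5\geq\tau_{n+3}/2$. The coefficient of $t^k$ in $G$, multiplied by $k!$, is the sum of the
products over all ordered choices of $k$ distinct positions in the list.
After any $j-1$ terms are removed, the remaining terms sum to at least $\mu_j$. Hence
\begin{equation*}
G(t)\geq t^k\mu_1\cdots\mu_k/k!\qquad(1\leq k\leq5).
\end{equation*}
We use $k=2$ on $(0,1/\tau_{n+2})$, $k=4$ on $(1/\tau_{n+2},1/\tau_{n+3})$ and $k=5$ on
$(1/\tau_{n+3},\infty)$. This gives
\begin{equation}\label{eq:c1}
\int_0^\infty q(t)\,\rd t\leq\frac{CJ_n}{\sqrt{\tau_{n+1}\tau_{n+2}}}
\Bigl(2+\log\frac{\tau_{n+2}}{\tau_{n+3}}+4\Bigr)\leq CJ_nI_n .
\end{equation}

Now fix $x$, and put $y(t)=z_{n+1}(t)^2+z_{n+2}(t)^2$.
Since $z_i(t)^2=x_i^2/\{\lambda_i(1+t\lambda_i)\}$ for $n<i\leq M$, we have
\begin{equation*}
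4\|v_t(x)\|^2=\sum_{i=n+1}^M\frac{\lambda_iz_i(t)^2}{1+t\lambda_i}
=-y'(t)+\sum_{i=n+3}^M\frac{\lambda_iz_i(t)^2}{1+t\lambda_i}.
\end{equation*}
Suppose that $z(t)\in T$. Then $y(t)\leq2(n+2)$. The coefficients in the last sum are nonincreasing
in $i$ and add up to $P'(t)/P(t)$. Repeating the first of them for $i\leq n+2$ and applying
\eqref{eq:abel}, we see that this sum is at most $2(n+3)P'(t)/P(t)$.
Since $P\geq1$ and $y$ is nonnegative and nonincreasing,
\begin{equation}\label{eq:c2}
\begin{split}
4\int_0^\infty\frac{f_t(x)\|v_t(x)\|^2}{q(t)}\,\rd t
&\leq\int_{\{y\leq2(n+2)\}}(-y')\,\rd t+2(n+3)\int_0^\infty\frac{P'}{P^{5/4}}\,\rd t\\
&\leq2(n+2)+8(n+3).
\end{split}
\end{equation}
Part \ref{cost.1} follows from \eqref{eq:c1} and \eqref{eq:c2}.

\medskip\noindent\emph{Part \ref{cost.2}.}
Write $\lambda=\lambda_{n+1}$ and $D=\prod_{i=n+2}^M(1+t_n\lambda_i)$, and let $s\in[0,1]$ be the
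parameter of the segment. Only the coordinates $i\leq n+1$ move, and $|\sigma_i'|\leq\sqrt{b/n}$
by \eqref{eq:small}. Hence, where $f_s(x)>0$,
\begin{equation*}
\|v_s(x)\|^2\leq\frac b{n\lambda^2}\sum_{i=1}^{n+1}z_i^2\leq\frac{4b}{\lambda^2}.
\end{equation*}
Further, $\sigma_{n+1}(s)\geq s\sqrt{b/(n+1)}$, so that $J(s)\leq CJ_n(n\lambda/D)^{1/2}/s$.
With the weight $q(s)=s^{-1/2}$, we obtain a cost bound $\kappa$ satisfying
\begin{equation}\label{eq:c3}
\kappa^2\leq CJ_n\Bigl(\frac n{\lambda^3D}\Bigr)^{1/2}.
\end{equation}

To bound $D$ from below, put $\omega=\sum_{i=n+2}^M\lambda_i/\lambda$ and
\begin{equation*}
u=t_n\lambda=\frac{\epsilon b}{(n+1)\tau_{n+1}}\geq\frac1{n+1},
\end{equation*}
where the inequality is from \eqref{eq:n0}. If $\omega\leq3$, we use $D\geq u\omega$.
If $\omega>3$, Bernoulli's inequality gives $1+u\lambda_i/\lambda\geq(1+u)^{\lambda_i/\lambda}$, and then
\begin{equation*}
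D\geq(1+u)^\omega\geq(u\omega/3)^3 .
\end{equation*}
In both cases $D\geq u\omega(1+\omega)^2/(Cn^2)$. By the choice of $M$, we have
$\lambda\omega\geq\tau_{n+2}/2$ and $\lambda(1+\omega)\geq\tau_{n+1}/2$. Therefore
\begin{equation*}
\lambda^3D\geq\frac{u\,\tau_{n+1}^2\tau_{n+2}}{Cn^2}\geq\frac{\tau_{n+1}\tau_{n+2}}{Cn^3}
\geq\frac1{Cn^3I_n^2}.
\end{equation*}
Substituting this in \eqref{eq:c3} gives $\kappa^2\leq Cn^2J_nI_n$.
\end{proof}

Combining the two cases, we have proved the following theorem.

\begin{thm}\label{thm:main}
Assume the model \eqref{model}, let $a_*$ be given by \eqref{eq:astar}, and let $0<a<\infty$.
\begin{enumerate}
\item If $a<a_*$, every minimax $a$-debiased estimator equals $X$ almost surely under every
$P_\theta$, $\theta\in\ell^2$.
\item If $a>a_*$, there is an $a$-debiased estimator $\hat\theta$ with
$R(\theta,\hat\theta)\leq\tau_1$ for all $\theta\in\ell^2$, and with
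$R(\theta,\hat\theta)<\tau_1$ whenever $\sum_i\theta_i^2/\lambda_i<\infty$.
\end{enumerate}
\end{thm}

The estimator in Part 2 has a bounded Borel correction. Unlike the estimator of
Theorem \ref{thm:explicit}, it is not claimed to be continuous, to shrink every coordinate,
or to improve strictly at every $\theta\in\ell^2$.

\begin{remark}
We evaluate $a_*$ in some examples. Since $n\lambda_n\to0$, we always have
$n(\lambda_1\cdots\lambda_n)^{1/n}\to0$. If $\lambda_n\geq c^n$ for some $c>0$, then $I_n$ grows at most
exponentially, and so $a_*=0$.

For $\lambda_n=\exp(-\rho^n)$ with $\rho>1$, we have $\tau_n/\lambda_n\to1$,
$\{1+\log(\tau_{n+2}/\tau_{n+3})\}^{2/n}\to\rho^2$ and
\begin{equation*}
\log\frac{\lambda_1\cdots\lambda_n}{\lambda_{n+1}\lambda_{n+2}}
=\frac{(\rho^2-2)\rho^{n+1}+\rho}{\rho-1}.
\end{equation*}
Hence $a_*=0$ for $\rho<\sqrt2$ and $a_*=\infty$ for $\rho\geq\sqrt2$.
For these eigenvalues and any $a>0$, an $a$-debiased estimator can dominate $X$ if and only if
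$\rho<\sqrt2$.

For $\lambda_n=(s/n)\exp(-2^{n/2})$ with $s>0$, the same calculation and $n/(n!)^{1/n}\to e$ give
$a_*=2es$. Thus every value in $[0,\infty]$ occurs.
\end{remark}

\begin{remark}
If the radius is left free, the criterion becomes simpler. Some estimator that equals $X$ outside
a bounded set dominates $X$ if and only if, for some $c>0$,
\begin{equation}\label{eq:simple}
\tau_{n+1}\tau_{n+2}\geq c^n\,n!\,\lambda_1\cdots\lambda_n\quad\text{for all }n\geq1 .
\end{equation}
By Theorem \ref{thm:main}, it suffices to show that \eqref{eq:simple} is equivalent to $a_*<\infty$.
Since $n!\leq n^n\leq e^nn!$, the only point to check is that \eqref{eq:simple} forces
$\log(\tau_{n+2}/\tau_{n+3})$ to grow at most exponentially.

By rescaling, assume $\tau_1\leq1$, and put $u_n=\log(1/\tau_n)\geq0$.
If $\tau_{n+1}\geq\tau_n/2$, then $u_{n+1}\leq u_n+\log2$.
Otherwise $\tau_n\leq2\lambda_n$, so that $\tau_i\leq(n-i+2)\lambda_i$ for $i\leq n$, and
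\eqref{eq:simple} gives
\begin{equation*}
\tau_1\cdots\tau_n\leq(n+1)!\,\lambda_1\cdots\lambda_n\leq(n+1)c^{-n}\tau_{n+1}.
\end{equation*}
In both cases $u_{n+1}\leq u_1+\dots+u_n+O(n)$. Hence $u_n=O(2^n)$, and
$\log(\tau_{n+2}/\tau_{n+3})\leq u_{n+3}=O(2^n)$.
\end{remark}

\begin{thebibliography}{99}
\bibitem[Berger(1976)]{Berger-1976}
Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary
quadratic loss. \emph{Ann. Statist.} \textbf{4} 223--226.

\bibitem[Berger and Wolpert(1983)]{Berger-Wolpert-1983}
Berger, J. and Wolpert, R. (1983). Estimating the mean function of a Gaussian process and the Stein
effect. \emph{J. Multivariate Anal.} \textbf{13} 401--424.

\bibitem[Blyth(1951)]{Blyth-1951}
Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility.
\emph{Ann. Math. Statist.} \textbf{22} 22--42.

\bibitem[Brown(1971)]{Brown-1971}
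Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value
problems. \emph{Ann. Math. Statist.} \textbf{42} 855--903.

\bibitem[Brown and Hwang(1982)]{Brown-Hwang-1982}
Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof. In \emph{Statistical Decision
Theory and Related Topics III}, Vol. 1, 205--230. Academic Press, New York.

\bibitem[James and Stein(1961)]{James-Stein-1961}
James, W. and Stein, C. (1961). Estimation with quadratic loss. In \emph{Proc. Fourth Berkeley Symp.
Math. Statist. Probab.}, Vol. I, 361--379. Univ. California Press, Berkeley.

\bibitem[Lyons(1983)]{Lyons-1983}
Lyons, T. (1983). A simple criterion for transience of a reversible Markov chain.
\emph{Ann. Probab.} \textbf{11} 393--402.

\bibitem[Maruyama and Takemura(2023)]{Maruyama-Takemura-2023}
Maruyama, Y. and Takemura, A. (2023). Non-minimaxity of debiased shrinkage estimators.
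arXiv:2306.04232.

\bibitem[Privault and R\'eveillac(2008)]{Privault-Reveillac-2008}
Privault, N. and R\'eveillac, A. (2008). Stein estimation for the drift of Gaussian processes using
the Malliavin calculus. \emph{Ann. Statist.} \textbf{36} 2531--2550.

\bibitem[Stein(1956)]{Stein-1956}
Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal
distribution. In \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, Vol. I, 197--206.
Univ. California Press, Berkeley.

\bibitem[Stein(1981)]{Stein-1981}
Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution.
\emph{Ann. Statist.} \textbf{9} 1135--1151.
\end{thebibliography}

\end{document}
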